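# A square-root law for finite families of Lipschitz accretive operators in $L^p$, and a dichotomy for affine families in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving $0\in\sum_{i=1}^N\lambda_iA_ix+Mx$, where the $\lambda_i$ are convex weights, each $A_i$ is everywhere defined, accretive and $L$-Lipschitz, and $M$ is $m$-accretive. Let $R$ bound the initial distance to a solution, and put $\kappa=LR/\varepsilon$. On every closed subspace of $L^p$ or of the Schatten class $S_p$, $1<p<\infty$, a randomized splitting algorithm reaches residual $\varepsilon$ with $O((N+\sqrt N\kappa)\log\kappa)$ expected evaluations. This is the Hilbert space rate up to the logarithm. For $p<2$, order $N^{1/p}\kappa$ evaluations can be necessary if only the sum is accretive. For affine $A_i$ and linear $M$, the square-root bound holds up to logarithms in every B-convex space. With an additive term, this extends to operators with uniformly continuous derivatives. Lower bounds for all randomized algorithms then give a dichotomy: for affine families on the subspaces of an infinite-dimensional Banach space, the optimal cost is, up to logarithms, $N+\sqrt N\kappa$ if the space is B-convex and $N\kappa$ otherwise.

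**MSC:** 47H06; 47J25; 46B09; 65Y20

**Keywords:** accretive operator; variational inclusion; variance reduction; B-convex space; strong convergence

## 1 Introduction

Accretive operators, introduced by Browder [1] and Kato [2] in 1967, describe nonexpansive evolutions in Banach spaces, and their zeros are the equilibria. Splitting methods seek a zero of a sum by handling the summands separately.

In 2012, López *et al.* [3] extended the forward-backward method to uniformly convex and $q$-uniformly smooth spaces. Following Hilbert space work of Khuangsatung and Kangtunyakarn [4], Song and Ceng [5] considered in such spaces the problem of finding $z$ with

$$0\in Vz+Mz,\qquad V=\sum_{i=1}^N\lambda_iA_i,\qquad \lambda_i>0,\quad\sum_{i=1}^N\lambda_i=1. \tag{1.1}$$

They studied the strong convergence of

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)(I+r_nM)^{-1}\bigl((I-r_nV)Gx_n+e_n\bigr), \tag{1.2}$$

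where $f$ is a contraction, $G$ encodes a system of variational inequalities, and the $A_i$ are inverse-strongly accretive. Their analysis uses a common solution of the $N$ inclusions $0\in A_iz+Mz$. No common solution is assumed here.

Each step of (1.2) evaluates all $N$ operators, so the family itself is never split. It is natural to ask how much can be gained by splitting it, and how the gain depends on the space. Suppose that the $A_i$ are $L$-Lipschitz, that a solution lies within distance $R$ of the initial point, and that a residual $\varepsilon$ is required. Put $\kappa=LR/\varepsilon$. With full evaluations of $V$, about $N\kappa$ evaluations of the $A_i$ suffice.

In Hilbert spaces one can do much better. The variance reduction technique of Johnson and Zhang [6] was adapted to monotone problems in [7, 8], and Cai *et al.* [9] obtained the cost

$$N+\sqrt N\,\kappa \tag{1.3}$$

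up to logarithms. Recently, Zhou [10] removed the logarithms and proved a matching lower bound for linear-span methods; see [11] for earlier lower bounds. These upper bounds need only monotonicity of $V$ and a mean-square Lipschitz condition.

In other normed spaces, recent work treats nonexpansive mappings observed through noise [12–14], at a cost of order $\varepsilon^{-2}$ or more. We know of no earlier bound of the form (1.3) for accretive operators in $L^p$ with $p<2$.

There is an apparent obstruction. The square root in (1.3) comes from the error $b^{-1/2}$ of a mean of $b$ random vectors. In $L^p$ with $p<2$, this error can be as large as $b^{-(1-1/p)}$. Indeed, if only $V$ is accretive, the cost can be of order $N^{1/p}\kappa$ or more (Theorem 5.2).

We show that accretivity of each $A_i$ removes this obstruction. For everywhere defined, $L$-Lipschitz accretive operators $A_i$, we prove the following.

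1. On closed subspaces of $L^p(\Omega;S_p)$, $1<p<\infty$, the cost is $O((N+\sqrt N\kappa)\log\kappa)$ for every $m$-accretive $M$ (Theorem 3.6). This covers Lebesgue spaces, Sobolev spaces and Schatten classes.
2. In every B-convex space, (1.3) holds up to logarithms if $M$ is linear and the $A_i$ are affine. Differentiable $A_i$ with $V'$ uniformly continuous are allowed, at the price of an additive term that depends on $\varepsilon$ only logarithmically (Theorem 3.7).
3. Every infinite-dimensional space has subspaces on which affine problems cost at least a multiple of (1.3). If the space is not B-convex, it has subspaces on which they cost at least a multiple of $N\kappa$. Thus the only exponents of $N$ that occur for affine families are $1/2$ and $1$ (Corollary 5.3).

The first result rests on a strengthening of the type $p$ inequality, in which the norms of the summands are replaced by Bregman distances at an arbitrary base point (Lemma 3.1).

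## 2 Preliminaries

All Banach spaces are regarded as real, and $p'=p/(p-1)$. We identify a set-valued operator with its graph. A norming functional of $u\ne0$ is a functional $j$ with $\|j\|=1$ and $\langle u,j\rangle=\|u\|$. From now on, $r_1,r_2,\dots$ are independent random signs, independent of all other random variables.

**Definition 2.1** An operator $M\subset X\times X$ is *accretive* if $\|y-x\|\le\|y-x+t(n-m)\|$ for all $(x,m),(y,n)\in M$ and $t>0$. Equivalently [2], whenever $x\neq y$, some norming functional $j$ of $y-x$ satisfies $\langle n-m,j\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+tM$ is onto for some (and then every) $t>0$. In that case $J_t=(I+tM)^{-1}$ is nonexpansive. We call $M$ *linear* if its graph is a linear subspace.

**Definition 2.2** The space $X$ has *type* $p\in(1,2]$ with constant $\tau$ if
$$\mathbb E\Bigl\|\sum_k r_kh_k\Bigr\|^p\le\tau^p\sum_k\|h_k\|^p$$
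for all finite sequences in $X$. A space $Y$ is *finitely representable* in $X$ if each finite-dimensional subspace of $Y$ embeds linearly in $X$ with distortion arbitrarily close to $1$. The space $X$ is *B-convex* if $\ell_1$ is not finitely representable in it.

Uniformly convex spaces and uniformly smooth spaces are B-convex. We write $S_p$ for the Schatten class on $\ell_2$. For $1<p<\infty$, the spaces $S_p$ and $L^p(\Omega;S_p)$ are uniformly smooth. For $p\ge2$, they have type 2 with a constant depending only on $p$; see [15, 16].

**Lemma 2.3** ([16]) *Independent integrable random vectors satisfy $\mathbb E\|\sum(\xi_k-\mathbb E\xi_k)\|\le2\,\mathbb E\|\sum r_k\xi_k\|$. Hence, in a space of type $p$, the mean of $b$ independent copies of a random vector of norm at most $c$ has expected error at most $2\tau cb^{-1/p'}$.*

**Lemma 2.4** (Dvoretzky, Pisier; see [16, Chapter 9]) *The space $\ell_2$ is finitely representable in every infinite-dimensional Banach space. A Banach space is B-convex if and only if it has type $p$ for some $p>1$.*

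**Lemma 2.5** ([17]) *Let $T$ be an $m$-accretive operator with a zero in a uniformly smooth space. As $t\to\infty$, $(I+tT)^{-1}a$ converges strongly to the image of $a$ under the sunny nonexpansive retraction onto $T^{-1}0$.*

Our standing hypothesis is the following.

**(H)** Each $A_i:X\to X$ is accretive and $L$-Lipschitz, $M$ is $m$-accretive, and (1.1) has a solution $z$ with $\|z-a\|\le R$. The point $a$ and the numbers $\lambda_i,L,R$ are given.

An *$\varepsilon$-solution* is a pair $(x,m)\in M$ with $\|Vx+m\|\le\varepsilon$. We always assume $\kappa=LR/\varepsilon\ge4$. The *cost* of an algorithm is the number of evaluations of a single $A_i$ or of a resolvent $J_t$. Vector operations and norms are free.

For $P=(x,m)$ and $Q=(y,n)$ in $M$, and for $\mu>0$, write
$$\Delta_\mu(P,Q)=\mu(y-x)+Vy-Vx+n-m .$$
Note that $\Delta_\mu(P,Q)+\Delta_\mu(Q,Q')=\Delta_\mu(P,Q')$.

**Lemma 2.6** *Assume* (H). *For $t>0$, the map $I-tA_i$ is $(1+t^2L^2)$-Lipschitz, and $\langle A_iy-A_ix,j\rangle\ge0$ for every norming functional $j$ of $y-x$. Moreover, $V+M$ is $m$-accretive, so that*
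$$\mu\|y-x\|\le\|\Delta_\mu(P,Q)\|. \tag{2.1}$$

*Proof* Fix $x,y$. After subtracting a constant from $A_i$, we may assume $A_ix=0$. For $y'=y-tA_iy$, accretivity gives
$$\|y'-x\|\le\|y'-x+tA_iy'\|\le\|y-x\|+t\|A_iy'-A_iy\|\le(1+t^2L^2)\|y-x\|.$$
The left side is at least $\|y-x\|-t\langle A_iy-A_ix,j\rangle$. Letting $t\to0$ proves the second claim, and hence $V+M$ is accretive. For $tL<1$ and $v\in X$, the contraction $x\mapsto J_t(v-tVx)$ has a fixed point, so $I+t(V+M)$ is onto. □

**Lemma 2.7** *Assume* (H), *and let $P=(x,m)\in M$, $g\in X$ and $\mu>0$.*

(i) *One resolvent evaluation gives $Q\in M$ with $\|g+\Delta_\mu(P,Q)\|\le(L/\mu)\|g\|$.*

(ii) *For every $Q\in M$ and $0<\alpha\le\mu$,*
$$\|g+\Delta_\alpha(P,Q)\|\le(1-\alpha/\mu)\|g\|+2\|g+\Delta_\mu(P,Q)\|.$$

*Proof* (i) Take $y=J_{1/\mu}(x+(m-g)/\mu)$ and $n=m-g-\mu(y-x)\in My$. Then $\|y-x\|\le\|g\|/\mu$ and $g+\Delta_\mu(P,Q)=Vy-Vx$.

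(ii) Put $d=g+\Delta_\mu(P,Q)$. Then $g+\Delta_\alpha(P,Q)=d-(\mu-\alpha)(y-x)$, and $\mu\|y-x\|\le\|d\|+\|g\|$ by (2.1). □

## 3 Main results

We prepare the theorems with five lemmas. In a smooth space, define the Bregman distance
$$D_p(u,h)=\|u+h\|^p-\|u\|^p-\frac{d}{dt}\Big|_{t=0}\|u+th\|^p .$$
For $u=0$, the next inequality is the usual type $p$ inequality. For $u\neq0$, the quantity $D_p(u,h)$ may be of order $\|h\|^2$, and the inequality then gives square-root cancellation.

**Lemma 3.1** *Let $1<p<2$ and $K_p=4/((p-1)(2-p))$. For all $u,h_1,\dots,h_b\in L^p(\Omega;S_p)$,*
$$\mathbb E\Bigl\|\sum_kr_kh_k\Bigr\|^p\le2\|u\|^p+K_p\sum_kD_p(u,h_k). \tag{3.1}$$

*Proof* By integration over $\Omega$ and density, it suffices to treat finite matrices. The real-linear map $x\mapsto\begin{pmatrix}0&x\\x^*&0\end{pmatrix}$ doubles every term of (3.1), so we may assume that all matrices are Hermitian.

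For $\sigma>0$, let $\Pi=\Pi_\sigma$ be the spectral projection of $u$ for $[-\sigma,\sigma]$, and put
$$\varphi_\sigma(h)=\operatorname{tr}\min\{(\Pi h\Pi)^2,\sigma^2\},$$
where the minimum is applied to the eigenvalues.

First, we bound the random sum in terms of $\varphi_\sigma$, by a truncation of the kind used in Marcinkiewicz interpolation. Let $\#(v,\sigma)$ be the number of singular values of $v$ exceeding $\sigma$, and put $S=\sum r_kh_k$. Split $\Pi h_k\Pi=h_k'+h_k''$ spectrally, where $h_k'$ carries the eigenvalues of modulus at most $\sigma$. Then
$$\varphi_\sigma(h_k)=\operatorname{tr}(h_k')^2+\sigma^2\operatorname{rank}h_k''.$$
The matrix $S-\Pi S\Pi=(I-\Pi)S+\Pi S(I-\Pi)$ has rank at most $2\#(u,\sigma)$. Adding a matrix of rank $l$ raises $\#(\cdot,\sigma)$ by at most $l$. Therefore
$$\#(S,\sigma)\le2\#(u,\sigma)+\sum_k\operatorname{rank}h_k''+\sigma^{-2}\operatorname{tr}\Bigl(\sum_kr_kh_k'\Bigr)^2 .$$
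Taking expectations and integrating against $p\sigma^{p-1}d\sigma$, we obtain
$$\mathbb E\|S\|^p\le2\|u\|^p+p\sum_k\int_0^\infty\varphi_\sigma(h_k)\sigma^{p-3}\,d\sigma . \tag{3.2}$$

Next, we compare the integrals with $D_p$. For real $x$, let
$$H_\sigma(x)=\max_{|w|\le2\sigma}(xw-w^2/2).$$
Its derivative $H_\sigma'$ is truncation to $[-2\sigma,2\sigma]$. Comparing derivatives shows that
$$|x|^p=c_p\int_0^\infty H_\sigma(x)\sigma^{p-3}\,d\sigma,\qquad c_p=2^{p-2}p(p-1)(2-p). \tag{3.3}$$
If $v,w$ are Hermitian and $w$ has operator norm at most $2\sigma$, a computation in an eigenbasis of $v$ gives
$$\operatorname{tr}H_\sigma(v)\ge\operatorname{tr}(vw)-\tfrac12\operatorname{tr}w^2, \tag{3.4}$$
with equality for $w=H_\sigma'(v)$.

Let $w_0=H_\sigma'(u)$, and obtain $w_1$ from $\Pi h\Pi$ by truncating its eigenvalues to $[-\sigma,\sigma]$. The matrix $w_0$ commutes with $\Pi$ and agrees with $u$ on the range of $\Pi$, while $w_1=\Pi w_1\Pi$. Hence $w_0+w_1$ has operator norm at most $2\sigma$, and $\operatorname{tr}(uw_1)=\operatorname{tr}(w_0w_1)$. Apply (3.4) with $v=u+h$ and $w=w_0+w_1$, and subtract the equality for $v=u$. This yields
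$$\operatorname{tr}\bigl[H_\sigma(u+h)-H_\sigma(u)-H_\sigma'(u)h\bigr]\ge\operatorname{tr}(hw_1)-\tfrac12\operatorname{tr}w_1^2\ge\tfrac12\operatorname{tr}w_1^2=\tfrac12\varphi_\sigma(h).$$
By (3.3), the integral of the left side against $c_p\sigma^{p-3}d\sigma$ is $D_p(u,h)$. Since $2p/c_p\le K_p$, substitution in (3.2) proves (3.1). □

Draw independent indices $i_1,\dots,i_b$ with $\mathbb P(i_k=i)=\lambda_i$, and put $V_b=b^{-1}\sum_kA_{i_k}$. For $1<s\le2$, consider the following sampling condition.

**(S$_s$)** For each $\beta>0$ there is $c_\beta\geq1$ such that, for all $\mu>0$, all $b\ge c_\beta(1+L/\mu)^s$ and all $P=(x,m)$, $Q=(y,n)$ in $M$,
$$\mathbb E\|(V_by-V_bx)-(Vy-Vx)\|\le\beta\|\Delta_\mu(P,Q)\|.$$

**Lemma 3.2** *Assume* (H).

(i) *If $X$ has type 2, then* (S$_2$) *holds, with $c_\beta$ depending only on $\beta$ and $\tau$.*

(ii) *Let $X$ be a closed subspace of $L^p(\Omega;S_p)$ with $1<p<2$, and let $1<s\le2$. Suppose that each $I-tA_i$ is $(1+(tL)^{s'})$-Lipschitz for $0<t\le1/L$. Then* (S$_s$) *holds, with $c_\beta$ depending only on $\beta$ and $p$. In particular,* (S$_2$) *always holds in such a space.*

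*Proof* (i) By Lemma 2.3, the expected error is at most $2\tau Lb^{-1/2}\|y-x\|$. Now apply (2.1).

(ii) We may assume $x\ne y$. Put
$$u=\frac{y-x}{\|y-x\|},\qquad\xi_i=\frac{A_iy-A_ix}{\|y-x\|},\qquad\delta=\sum_i\lambda_i\langle\xi_i,j\rangle\in[0,L],$$
where $j$ is the unique norming functional of $u$. Let $\nu=\min\{L,\mu+\delta\}$, so that $\delta\le\nu$. Testing $\Delta_\mu(P,Q)$ against $j$ gives
$$\nu\|y-x\|\le\|\Delta_\mu(P,Q)\|. \tag{3.5}$$

Define $t$ by $tL=(\nu/L)^{s-1}$. Then $(tL)^{s'}=t\nu=(\nu/L)^s\le1$. The hypothesis gives $\|u-t\xi_i\|\le1+t\nu$, and so
$$\sum_i\lambda_iD_p(u,-t\xi_i)\le(1+t\nu)^p-1+pt\delta\le5t\nu .$$
By Lemma 3.1, any block $\mathcal B$ of at most $1/(t\nu)$ samples satisfies
$$\mathbb E\Bigl\|t\sum_{k\in\mathcal B}r_k\xi_{i_k}\Bigr\|^p\le2+5K_p .$$

Since $t\nu\ge(1+L/\mu)^{-s}$, we have $bt\nu\ge c_\beta\ge1$. The $b$ samples can therefore be divided into at most $3bt\nu$ such blocks. The block sums are independent and symmetric, so (3.1) with base point $0$ gives
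$$\mathbb E\Bigl\|t\sum_{k\le b}r_k\xi_{i_k}\Bigr\|^p\le3K_p(2+5K_p)\,bt\nu .$$
By Lemma 2.3, the expected error is at most $C(bt\nu)^{-1/p'}\nu\|y-x\|$, where $C$ depends only on $p$. In view of (3.5), it suffices to take $c_\beta=\max\{1,(C/\beta)^{p'}\}$.

The last assertion follows from Lemma 2.6. □

We now turn the sampling condition into a solver. Sampled differences are used as in [6]. The recursion over scales is in the spirit of recursive regularization [18] and multilevel Picard iteration [19].

**Lemma 3.3** *Assume* (H) *and* (S$_s$). *For $0<\mu\le L$, there is a randomized procedure which, given $P\in M$ and $g\in X$, returns $Q\in M$ with*
$$\mathbb E\|g+\Delta_\mu(P,Q)\|\le\tfrac14\|g\|.$$
*Its cost is at most $C(L/\mu)^s$, where $C$ depends only on $s$ and the constants $c_\beta$.*

*Proof* Since $s>1$, we can fix $K\ge2$ so large that $l_0:=\lceil4K\log(8K)\rceil\le K^s/2$. Put $\theta=1/(4K)$ and $\beta=1/(128K^2)$. For every $\mu>0$ we construct a procedure $\mathcal P_\mu$ that achieves the factor $\theta$ in place of $1/4$.

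For $\mu\ge4KL$, use Lemma 2.7(i). For $\mu<4KL$, suppose that $\mathcal P_{K\mu}$ is available. Set $P_0=P$ and $b=\lceil c_\beta(1+L/\mu)^s\rceil$. For $l=0,\dots,l_0-1$, do the following.

- Compute an estimate $\hat g_l$ of $g_l:=g+\Delta_\mu(P,P_l)$ by replacing $V$ with a freshly sampled $V_b$.
- Set $P_{l+1}=\mathcal P_{K\mu}(P_l,\hat g_l)$.

Return $P_{l_0}$.

Write $e_l=\mathbb E\|\hat g_l-g_l\|$. Applying (S$_s$) conditionally on $P_l$ gives $e_l\le\beta(\mathbb E\|g_l\|+\|g\|)$. The guarantee for $\mathcal P_{K\mu}$ gives
$$\mathbb E\|g_l+\Delta_{K\mu}(P_l,P_{l+1})\|\le\theta\,\mathbb E\|g_l\|+2e_l .$$
Since $g_{l+1}=g_l+\Delta_\mu(P_l,P_{l+1})$, Lemma 2.7(ii) yields
$$\mathbb E\|g_{l+1}\|\le\Bigl(1-\frac1K+2\theta\Bigr)\mathbb E\|g_l\|+4e_l\le\Bigl(1-\frac1{4K}\Bigr)\mathbb E\|g_l\|+4\beta\|g\|.$$
Hence $\mathbb E\|g_{l_0}\|\le(e^{-l_0/(4K)}+16K\beta)\|g\|\le\theta\|g\|$.

For $\mu<4KL$, the cost satisfies $W(\mu)\le l_0(2b+W(K\mu))$. Thus $w(\mu)=(\mu/L)^sW(\mu)$ obeys $w(\mu)\le C+\frac12w(K\mu)$. The recursion ends in $[4KL,4K^2L)$, where $w\le(4K^2)^s$. So $w$ is bounded on $(0,L]$. □

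In a general B-convex space we do not use (S$_2$). For linear operators, we average whole random trajectories instead of single evaluations. These trajectories are unbiased, as in the Monte Carlo method of von Neumann and Ulam [20], and accretivity of the individual operators keeps them bounded.

**Lemma 3.4** *Let $X$ have type $p>1$ with constant $\tau$. Let $B_1,\dots,B_N$ be linear accretive operators on $X$ of norm at most $L$, put $B=\sum\lambda_iB_i$, and let $M$ be linear and $m$-accretive. Given $\mu>0$ and $g\in X$, a randomized procedure returns $(y,n)\in M$ with*
$$\mathbb E\|g+\mu y+By+n\|\le\|g\|/16 .$$
*Its cost is at most $C(N+(L/\mu)^2)\log^{p'+2}(2+L/\mu)$, where $C=C(p,\tau)$.*

*Proof* We call $g+\nu y+By+n$ the defect of $(y,n)$ at level $\nu$. By Lemma 2.6, there is a pair $(y^*,n^*)\in M$ with defect zero, and $\|y^*\|\le\|g\|/\nu$. Put $\gamma=p'+1$.

First, we show that for $\nu\le2L$ and $0<\theta<1$, one can compute at cost $C(L/\nu)^2\theta^{-\gamma}$ a vector $\hat y$ with
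$$\|\hat y\|\le2\|g\|/\nu,\qquad\mathbb E\|\hat y-y^*\|\le\theta\|g\|/\nu . \tag{3.6}$$
Let $t=\nu/(2L^2)$ and $y_0=0$. With independent indices drawn according to the $\lambda_i$, iterate
$$y_{l+1}=\bigl((1+t\nu)I+tM\bigr)^{-1}(y_l-tB_{i_l}y_l-tg).$$
The inverse is linear with norm at most $(1+t\nu)^{-1}$, and $\|I-tB_i\|\le1+t\nu/2$ by Lemma 2.6. Induction gives $\|y_l\|\le2\|g\|/\nu$ for every choice of the indices.

By linearity, $\mathbb Ey_l$ follows the same iteration with $B$ in place of $B_{i_l}$. That iteration fixes $y^*$ and contracts by the factor
$$\frac{1+t\nu/2}{1+t\nu}\le1-\frac{\nu^2}{12L^2}.$$
So $\|\mathbb Ey_l-y^*\|\le\theta\|g\|/(2\nu)$ for $l=\lceil12(L/\nu)^2\log(2/\theta)\rceil$. By Lemma 2.3, the mean $\hat y$ of $\lceil(8\tau/\theta)^{p'}\rceil$ independent copies of $y_l$ satisfies (3.6).

Next, we convert this bound on the distance into a bound on the defect. Define
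$$K_0=2,\quad K_{k+1}=K_k^{1+1/\gamma},\qquad\nu_0=\mu,\quad\nu_{k+1}=K_k\nu_k .$$
Then $\nu_k=\mu(K_k/2)^\gamma$. Let $k_*$ be the first index with $\nu_k\ge2L$. By downward induction on $k\le k_*$, we construct a solver at level $\nu_k$ with expected defect at most $\|g\|/(8K_k)$. Let $W_k$ be its cost.

Any solver can be *repeated*: compute its defect exactly at cost $N$, apply the solver to that defect, and add the two outputs. The reduction factors then multiply. For $k=k_*$, apply Lemma 2.7(i) with $P=(0,0)$ in this way $\lceil\log_2(8K_k)\rceil$ times.

For $k<k_*$, compute $\hat y$ as in (3.6) with $\nu=\nu_k$ and $\theta=1/(32K_k^2)$. This costs at most $C(L/\nu_k)^2K_k^{2\gamma}=4^\gamma C(L/\mu)^2$. Put
$$g'=g-(\nu_{k+1}-\nu_k)\hat y,\qquad e=(\nu_{k+1}-\nu_k)(\hat y-y^*).$$
Then $\|g'\|\le2K_k\|g\|$ and $\mathbb E\|e\|\le\|g\|/(32K_k)$. Apply the solver at level $\nu_{k+1}$ to $g'$, and repeat it once. This gives $(y,n)\in M$ whose defect $d=g'+\nu_{k+1}y+By+n$ satisfies
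$$\mathbb E\|d\|\le\frac{2K_k\|g\|}{(8K_{k+1})^2}\le\frac{\|g\|}{32K_k}.$$
We have $d+e=\nu_{k+1}(y-y^*)+B(y-y^*)+n-n^*$, so (2.1) gives $\nu_{k+1}\|y-y^*\|\le\|d+e\|$. Consequently,
$$\|g+\nu_ky+By+n\|=\|d+e-(\nu_{k+1}-\nu_k)(y-y^*)\|\le2\|d+e\|.$$
The expectation of the right side is at most $\|g\|/(8K_k)$, which completes the induction.

Finally, put $\ell=\log(2+L/\mu)$. The minimality of $k_*$ gives $(1+1/\gamma)^{k_*}=\log_2K_{k_*}\le C\ell$. Since $(1+1/\gamma)^\gamma\ge2$, it follows that $2^{k_*}\le C\ell^\gamma$. Now $W_{k_*}\le CN\ell$ and $W_k\le2W_{k+1}+N+C(L/\mu)^2$, which give the stated bound for $W_0$. □

The outer algorithm follows the Tikhonov path of $V+M$. Put
$$\alpha_k=2^{-k}L,\qquad F_k(x,m)=Vx+m+\alpha_k(x-a).$$
Suppose that for each $k$ we have a number $\mu_k\ge\alpha_k$ and a *trial procedure* of cost at most $W$. By this we mean a procedure which, given $Q\in M$ and $d$ with $\|d\|\le5\alpha_kR$, returns $Q'\in M$ such that
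$$\mathbb P\bigl(\|d+\Delta_{\mu_k}(Q,Q')\|\le\tfrac12\|d\|\bigr)\ge\tfrac12 . \tag{3.7}$$

**Algorithm** Start from $P=(x,m)$, where $x=J_{1/L}(a-Va/L)$ and $m=L(a-x)-Va$. In stage $k=0,1,\dots$, perform the following step as long as $\|F_k(P)\|>\alpha_kR$.

1. Set $Q=P$ and $d=F_k(P)$.
2. Run a trial and compute $d'=d+\Delta_{\mu_k}(Q,Q')$ exactly. If $\|d'\|\le\|d\|/2$, replace $(Q,d)$ by $(Q',d')$.
3. Repeat item 2 until $\|d\|\le\alpha_k\|F_k(P)\|/(4\mu_k)$. Then replace $P$ by $Q$.

**Lemma 3.5** *Assume* (H) *and* (3.7). *Every stage ends almost surely, and stage $k_\varepsilon=\lceil\log_2(4\kappa)\rceil$ ends with an $\varepsilon$-solution. The expected cost up to that point is at most*
$$C(N+W)\sum_{k=0}^{k_\varepsilon}\frac{\mu_k}{\alpha_k}\log\frac{2\mu_k}{\alpha_k},$$
*where $C$ is an absolute constant.*

*Proof* We show by induction that stage $k$ begins with $\|F_k(P)\|\le5\alpha_kR$. Since $z=J_{1/L}(z-Vz/L)$, the initial point satisfies $\|x-z\|\le2R$. Hence $\|F_0(P)\|=\|Vx-Va\|\le3LR$.

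During a step, $d=F_k(P)+\Delta_{\mu_k}(P,Q)$, and $\|d\|$ does not increase. Since $F_k(Q)=F_k(P)+\Delta_{\alpha_k}(P,Q)$, Lemma 2.7(ii) shows that each step multiplies $\|F_k(P)\|$ by at most $1-\alpha_k/(2\mu_k)$. Thus (3.7) applies to every trial, and the stage has at most $5\mu_k/\alpha_k$ steps. Each step uses at most $2\lceil\log_2(4\mu_k/\alpha_k)\rceil$ trials in expectation. Each trial, together with its test, costs at most $N+W$.

At the end of the stage, (2.1) gives
$$\alpha_k\|x-z\|\le\|F_k(P)+\alpha_k(a-z)\|\le2\alpha_kR,$$
so $\|x-a\|\le3R$. It follows that
$$\|Vx+m\|\le4\alpha_kR,\qquad\|F_{k+1}(P)\|\le\alpha_kR+3\alpha_{k+1}R=5\alpha_{k+1}R .$$
This completes the induction, and $4\alpha_kR\le\varepsilon$ for $k=k_\varepsilon$. □

**Theorem 3.6** *Let $X$ be a closed subspace of $L^p(\Omega;S_p)$ with $1<p<\infty$, or a Banach space of type 2. Under* (H), *a randomized algorithm almost surely returns an $\varepsilon$-solution of* (1.1), *at expected cost at most*
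$$C\bigl(N+\sqrt N\,\kappa\bigr)\log\kappa .$$
*The constant $C$ depends only on $p$, or only on the type 2 constant.*

*Proof* Suppose first that (S$_s$) holds for some $s\in(1,2]$. Take $\mu_k=\max\{\alpha_k,LN^{-1/s}\}$. By Markov's inequality, Lemma 3.3 provides a trial procedure with $W\le CN$. Since $\mu_k/\alpha_k=\max\{1,2^kN^{-1/s}\}$, Lemma 3.5 bounds the expected cost by
$$C\bigl(N+N^{1-1/s}\kappa\bigr)\log\kappa . \tag{3.8}$$
By Lemma 3.2, we may take $s=2$. □

In the next theorem, computing one product $A_i'(x)y$ counts as one evaluation. For affine $A_i$, this product is simply $A_iy-A_i0$.

**Theorem 3.7** *Let $X$ be B-convex, say of type $p>1$ with constant $\tau$. Assume* (H), *with $M$ linear and each $A_i$ Fréchet differentiable. Let $\rho\in(0,\infty]$ be given such that*
$$\|V'(x)-V'(y)\|\le\frac{L}{8\sqrt N}\quad\text{whenever }\|x-y\|\le\rho .$$
*Then a randomized algorithm almost surely returns an $\varepsilon$-solution of* (1.1), *at expected cost at most*
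$$C(p,\tau)\Bigl(N+\frac{NR}{\rho}+\sqrt N\,\kappa\Bigr)\log^{p'+4}\Bigl(N+\kappa+\frac R\rho\Bigr).$$
*For affine operators one may take $\rho=\infty$, so that $R/\rho=0$.*

*Proof* Take $\mu_k=\max\{\alpha_k,\ L/\sqrt N,\ 10\alpha_kR/\rho\}$. Given $Q=(x,m)\in M$ and $\|d\|\le5\alpha_kR$, put $B_i=A_i'(x)$. As limits of difference quotients, these operators are accretive and have norm at most $L$. Apply Lemma 3.4 with $g=d$ and $\mu=\mu_k$, and return $Q'=(x+y,m+n)\in M$.

With probability at least $3/4$, we have $\|d+\mu_ky+V'(x)y+n\|\le\|d\|/4$. On this event, (2.1) for the linearized problem gives $\|y\|\le2\|d\|/\mu_k\le\rho$. The mean value inequality then yields
$$\|V(x+y)-Vx-V'(x)y\|\le\tfrac18\mu_k\|y\|\le\tfrac14\|d\|.$$
Thus (3.7) holds, with $W\le CN\log^{p'+2}(2+\sqrt N)$. Since $\mu_k/\alpha_k\le1+10R/\rho+2^k/\sqrt N$, Lemma 3.5 gives the result. □

**Corollary 3.8** *In Theorem 3.6 or Theorem 3.7, suppose also that $X$ is uniformly smooth. Continue each stage $k$ until $\|F_k(P)\|\le\alpha_kR/(k+1)$, and let $x_k$ be its final point. Then, almost surely, $x_k$ converges strongly to the image of $a$ under the sunny nonexpansive retraction onto the solution set of* (1.1). *The cost bounds increase by a factor of at most $C\log\log(8\kappa)$.*

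*Proof* Stage $k$ now has at most $\lceil2(\mu_k/\alpha_k)\log(5k+5)\rceil$ steps, which gives the claim about the cost. Let $z_k=(I+\alpha_k^{-1}(V+M))^{-1}a$. By (2.1), $\|x_k-z_k\|\le R/(k+1)$. Now apply Lemma 2.5. □

**Remark 3.9** Theorem 3.6 and Corollary 3.8 go beyond the treatment of the inclusion problem in [3, 5] in the following respects:

- Inverse-strong accretivity is weakened to accretivity and Lipschitz continuity.
- Strong convergence comes with a cost bound, which Section 5 shows to be optimal up to logarithms.

On the other hand, our operators are defined on all of $X$, Theorem 3.6 does not cover every space allowed in [5], and we do not treat the maps $f$ and $G$ of (1.2).

**Remark 3.10** In Hilbert spaces, the upper bound of [10] is better by a logarithm and needs weaker assumptions. The point of Theorems 3.6 and 3.7 is that the same power of $N$ persists without type 2. We do not know whether Theorem 3.6, with nondifferentiable $A_i$ and nonlinear $M$, holds in every B-convex space.

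## 4 Applications

Under the hypothesis on the $A_i$ used in [5], the dependence of the leading term on $N$ almost disappears.

**Theorem 4.1** *Let $X$ be a closed subspace of $L^p(\Omega;S_p)$ with $1<p<2$. Assume* (H), *and suppose that each $I-A_i/L$ is nonexpansive. For every $\delta\in(0,1/2]$, an $\varepsilon$-solution can be found at expected cost at most $C(p,\delta)(N+N^\delta\kappa)\log\kappa$.*

*Proof* By convexity, $I-tA_i$ is nonexpansive for $0<t\le1/L$. Lemma 3.2(ii) therefore gives (S$_s$) with $s=1/(1-\delta)$. Now apply (3.8). □

Suppose that $X$ is also $q$-uniformly smooth and that each $A_i:X\to X$ is inverse-strongly accretive in the sense of [5]. By [5, Lemma 2.8], all the maps $I-t_0A_i$ are nonexpansive for some $t_0>0$. Thus Theorem 4.1 applies to every solvable problem of this kind, with $L=2/t_0$. It also applies to fixed points of averages.

**Corollary 4.2** *Let $X$ and $\delta$ be as in Theorem 4.1, and let $T_1,\dots,T_N:X\to X$ be nonexpansive. Suppose that $T=\sum\lambda_iT_i$ has a fixed point within distance $R$ of a given point. For $\varepsilon\le R/2$, a point $x$ with $\|x-Tx\|\le\varepsilon$ can be found with*
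$$O\bigl((N+N^\delta R/\varepsilon)\log(R/\varepsilon)\bigr)$$
*expected evaluations of the $T_i$. The $T_i$ need not have a common fixed point.*

*Proof* Take $A_i=I-T_i$, $L=2$ and $M=0$ in Theorem 4.1. □

## 5 Extremal examples

The examples in this section show that the powers of $N$ in Section 3 are optimal and that accretivity of the individual operators is needed. Algorithms may query arbitrary points, adaptively and at random. We use a branching version of the classical chain construction [11, 21], and hide its directions by random rotations in the spirit of [22].

**Example 5.1** Fix $p\in[1,2]$ and positive integers $N,n,D$. Let $\mathcal W$ be the set of words of length at most $n$ in the letters $1,\dots,N$, and let $Y=\ell_p(\mathcal W;\ell_2^D)$. Choose orthogonal matrices $O_w$ for $w\in\mathcal W$, and fix a unit vector $e\in\ell_2^D$.

Define $U_i:Y\to Y$ by
$$(U_ix)_{wi}=O_{wi}O_w^*x_w\qquad(|w|<n),$$
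with all other coordinates zero. The $U_i$ have norm at most $1$ and disjointly supported ranges. Hence $U=N^{-1/p}\sum_iU_i$ also has norm at most $1$.

Put $h=N^{1/p-1}$. Let $\vartheta=1$ if $p=2$. Otherwise let $\vartheta=0$ and omit the adjoint terms below. Set
$$B_i=h\Bigl(1-\vartheta+\frac1n\Bigr)I-U_i+\vartheta U_i^*,\qquad B=\frac1N\sum_iB_i=h\Bigl[\Bigl(1-\vartheta+\frac1n\Bigr)I-U+\vartheta U^*\Bigr].$$
Then
$$\|B_i\|\le3,\qquad\|Bx\|\ge(h/n)\|x\|. \tag{5.1}$$

For $p<2$ and $t=1/(h(1+1/n))$, we have $\|I-tB\|\le n/(n+1)$. When $p=1$, the same bound holds for every $I-tB_i$. For $p=2$ and $t=h/(5n)$, skew-symmetry of $U_i^*-U_i$ gives
$$\|I-tB_i\|^2\le(1-th/n)^2+4t^2\le1-\frac{h^2}{5n^2}.$$
These strict contraction bounds do not depend on the $O_w$.

Let $f_k$ have coordinates $N^{-k/p}O_we$ at the words $w$ of length $k$, and zero elsewhere. Then $\|f_k\|=1$, $Uf_k=f_{k+1}$ and, for $p=2$, $U^*f_k=f_{k-1}$. Here $f_{-1}=f_{n+1}=0$. Define
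$$c_{n+1}=0,\qquad c_n=1,\qquad c_{k-1}=(1-\vartheta+1/n)c_k+\vartheta c_{k+1}\quad(0\le k\le n).$$
For $0\le k\le n$, induction gives $0\le c_k\le(1+1/n)^{n-k}\le3$, and $c_k\ge1$ when $n-k$ is even. The vector $z=\sum_{k=0}^nc_kf_k$ satisfies $Bz=hc_{-1}f_0$ and $\|z\|\le3(n+1)^{1/p}$. Finally, set
$$A_ix=B_ix-hc_{-1}f_0,\qquad\lambda_i=1/N,\qquad M=0,\qquad a=0,$$
so that $Vx=B(x-z)$.

**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. Let $\ell_p$, $1\le p\le2$, be finitely representable in $E$, and let $N\geq1$ and $\kappa\ge4$. Then there are a finite-dimensional subspace $X\subset E$ and a class of problems* (1.1) *on $X$ such that:*

(i) *$M=0$, $\lambda_i=1/N$, the $A_i$ are affine and $L$-Lipschitz, and $V$ is accretive with a zero within distance $R$ of the origin;*

(ii) *if $p=1$ or $p=2$, each $A_i$ is accretive;*

(iii) *every randomized algorithm using at most $c(N+N^{1/p}\kappa)$ evaluations fails, on some problem of the class, to find an $(LR/\kappa)$-solution with probability greater than $1/2$.*

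*Proof* By scaling, we may choose $L$ and $R$ freely. It suffices to give a random problem on which every deterministic algorithm has failure probability greater than $1/2$.

Suppose first that $h\kappa<600$, so that $N+N^{1/p}\kappa\le601N$. On a line, take $L=R=1$ and $A_ix=x-Nz\mathbf 1_{\{i=i_0\}}$, where $i_0\in\{1,\dots,N\}$ and $z\in[-1,1]$ are independent and uniform. Run the algorithm with all answers given by $A_ix=x$. It can succeed on the true problem only if this run queries $i_0$ or ends within $1/4$ of $z$. With fewer than $N/4$ evaluations, this has probability less than $1/2$.

Now suppose that $n:=\lfloor h\kappa/600\rfloor\ge1$. Then $nN/12\ge c(N+N^{1/p}\kappa)$ for a suitable absolute constant $c$. Put
$$q=\lfloor nN/12\rfloor,\qquad d=(q+1)|\mathcal W|,\qquad D=10d .$$
Use Example 5.1 with independent Haar-distributed matrices $O_w$.

By Lemma 2.4, $Y$ embeds almost isometrically in $\ell_p$, and hence in $E$. Identify $Y$ with a subspace $X$ of $E$ so that $\|x\|\le\|x\|_E\le(1+\zeta)\|x\|$. Choose $\zeta\le1$ so small that the strict contractions of Example 5.1 remain nonexpansive. An operator $A$ is accretive whenever $I-tA$ is nonexpansive for some $t>0$. Thus (i) and (ii) hold with $L=6$ and $R=6(n+1)^{1/p}$.

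Fix a deterministic algorithm making $q$ queries. We reveal more than it asks for. We maintain a subspace $Z\subset\ell_2^D$ and a set $\mathcal K$ of *known* words, starting from $Z=\{0\}$ and $\mathcal K=\{\text{empty word}\}$. Put $Z_w=Z+\mathbb Re$ for $w\in\mathcal K$, and $Z_w=Z$ otherwise. At all times, the restriction of each $O_w$ to $Z_w$ has been revealed. A query $(i,x)$ is processed in two phases.

(a) Go through all words $w$. If $x_w\notin O_wZ_w$, let $v$ be the normalized component of $x_w$ orthogonal to $O_wZ_w$. Reveal $g=O_w^*v$, adjoin $g$ to $Z$, and reveal $O_{w'}g$ for every word $w'$.

(b) For every $w$ with $|w|<n$ that was known before this query, reveal $O_{wi}e$ and add $wi$ to $\mathcal K$.

After queries with indices $i_1,\dots,i_l$, the known words are exactly the subsequences of $i_1\cdots i_l$ of length at most $n$. In particular, every prefix of a known word is known.

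After phase (a), each $O_w^*x_w$ is determined and lies in $Z_w$. After phase (b), all the vectors $O_{wi}O_w^*x_w$ and $O_wO_{wi}^*x_{wi}$ are therefore determined. So the revealed data determine $A_ix$, and hence the next query. We also apply phase (a) to the final output $x$.

Each revelation applies one $O_w$ or $O_w^*$ to a vector determined by the earlier data. By invariance of Haar measure, the $O_w$ remain conditionally independent, each uniform among the orthogonal maps with the revealed restriction. Thus each new $g$ is conditionally uniform on the unit sphere of $Z_w^\perp$.

Let $\pi_Z$ be the orthogonal projection onto $Z$. Adjoining $g$ increases $\|\pi_Ze\|_2^2$ by $\langle g,e\rangle^2$. This increment is zero if $w$ is known, and has conditional mean at most $1/(D-d)$ otherwise. At most $d$ vectors are adjoined, so at the end $\mathbb E\|\pi_Ze\|_2^2\le1/9$. By Markov's inequality, $\operatorname{dist}(e,Z)\ge1/2$ with probability greater than $3/4$.

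For an unknown word $w$, we have $x_w\in O_wZ$, while $z_w$ is a multiple of $O_we$. Hence, on this event,
$$\|x_w-z_w\|_2\ge\tfrac12\|z_w\|_2\qquad(w\notin\mathcal K). \tag{5.2}$$

For $n/2\le k\le n$, the number of known words of length $k$ is at most
$$\binom qk\le\Bigl(\frac{3q}k\Bigr)^k\le\Bigl(\frac N2\Bigr)^k\le\frac{N^k}2 .$$
At least $(n+1)/4$ of these values of $k$ have $n-k$ even, and therefore $c_k\ge1$. It follows that $\sum_{w\notin\mathcal K}\|z_w\|_2^p\ge(n+1)/8$. By (5.1) and (5.2),
$$\|Vx\|_E\ge\frac hn\|x-z\|\ge\frac{h(n+1)^{1/p}}{16n}=\frac{hLR}{576n}>\frac{LR}\kappa .$$
Thus the algorithm fails with probability greater than $3/4$. □

For a closed subspace $X$ of $E$, consider all problems on $X$ satisfying (H) with affine $A_i$, equal weights and $M=0$. Take the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-solution of each of them with probability at least $1/2$. Let $\mathcal C_E(N,\kappa)$ be the supremum of this number over all such $X$.

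**Corollary 5.3** *Let $E$ be an infinite-dimensional Banach space, and let $N\ge1$ and $\kappa\ge4$.*

(i) *If $E$ is B-convex, there is a constant $C_E$ such that*
$$c(N+\sqrt N\kappa)\le\mathcal C_E(N,\kappa)\le C_E(N+\sqrt N\kappa)\log^{C_E}(N+\kappa).$$

(ii) *If $E$ is not B-convex, then*
$$cN\kappa\le\mathcal C_E(N,\kappa)\le CN\kappa\log\kappa .$$

*Here $c$ and $C$ are positive absolute constants.*

*Proof* The lower bounds follow from Lemma 2.4 and Theorem 5.2, with $p=2$ and $p=1$ respectively. For the upper bound in (i), stop the algorithm of Theorem 3.7 at twice the bound on its expected cost. For the upper bound in (ii), use Lemma 3.5 with $\mu_k=2L$ and the deterministic trial procedure of Lemma 2.7(i). □

**Remark 5.4** On the subspaces of an infinite-dimensional $L^p$, Theorem 5.2 shows that Theorem 3.6 is optimal up to the factor $\log\kappa$ for every $1<p<\infty$. At $p=1$, the exponent of $N$ jumps from $1/2$ to $1$. For $1<p<2$, it rises to at least $1/p$ if accretivity is required only of the sum.
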